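\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\GCV}{\mathrm{GCV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\allowdisplaybreaks

\title{A Direct Derivation of the Generalized Cross Validation Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Generalized cross validation} (GCV) tunes a regularized estimator by weighing
its residuals against its degrees of freedom. For state space models, Bottegal and
Pillonetto showed that an extension of the Kalman filter updates the GCV score with
$O(1)$ operations per measurement. Their derivation differentiates the likelihood,
the Riccati equation and the state predictor with respect to the noise variance.
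We give a shorter proof of the same result that uses no derivatives and no
determinants. It rests on one orthogonal projection, which describes how a new
measurement changes the vector of residuals. The two extra variables of the filter
are identified as inner products of the predictor weights with themselves and with
the residuals, and each recursion then follows in one line. The asymptotic
properties of the filter are also recovered.
\end{abstract}

\section{Introduction}

Consider a state $x_k$ that evolves and is observed according to
\[
x_{k+1}=A_kx_k+\omega_k,\qquad y_k=C_kx_k+e_k,
\]
with white noises $\omega_k$ and $e_k$. The Kalman filter estimates the state
on-line once the model is fully specified \cite{AM79}. In practice some parameters,
notably the variance $\gamma$ of $e_k$, have to be chosen from the data, and
generalized cross validation is a standard criterion for choosing them
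\cite{CW79,GHW79}.

To define it, let $Y_t$, $Z_t$ and $E_t$ be the column vectors with entries $y_k$,
$C_kx_k$ and $e_k$, $k=1,\ldots,t$, so that $Y_t=Z_t+E_t$. The optimal linear
estimate of $Z_t$ from $Y_t$ can be written as
\[
\hat Y_t=H_tY_t+h_t,
\]
where $H_t$ is the \emph{influence matrix} and the constant $h_t$ vanishes if $x_1$
has zero mean. The \emph{sum of squared residuals}, the \emph{degrees of freedom}
and the GCV score are
\begin{equation}\label{def}
S_t=\|Y_t-\hat Y_t\|^2,\qquad \delta_t=\Tr(H_t),\qquad
\GCV_t=\frac{t\,S_t}{(t-\delta_t)^2}.
\end{equation}

A new measurement generally changes every entry of $\hat Y_t$. Accordingly, the
classical cross validation algorithms make a backward pass over the data at cost
$O(t)$ \cite{dJ88,KA89}. The main result of Bottegal and Pillonetto \cite{BP18} is
that this pass can be avoided: their \emph{GCV filter} updates \eqref{def} exactly at
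cost $O(1)$. With $V_t=\Var(Y_t)$, their proof first expresses $\delta_t$ and $S_t$
through the $\gamma$-derivatives of $\log\det V_t$ and $Y_t^TV_t^{-1}Y_t$. It then
differentiates and rearranges the Riccati equation and the predictor. Finally, it
expands the two likelihood terms in the innovations and differentiates these
expansions. A later version for vector outputs \cite[Propositions 1--3]{ZJMZC23}
starts from the same two expansions.

In this paper we dispense with the likelihood and with all the differentiations. We
keep $\gamma$ fixed and look directly at the residual vector $r_k=Y_k-\hat Y_k$. Let
$M_k$ be the matrix of weights that the Kalman predictor gives to the past outputs.
When $y_k$ arrives, the old residuals move by a multiple of $M_k^TC_k^T$. To update
their squared norm one therefore needs only $M_kM_k^T$ and $M_kr_{k-1}$, whose sizes
do not grow with $k$. Up to a scale factor, these are the two variables that the GCV
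filter adds to the Kalman filter.

The ingredients are classical. Viewing the residuals as estimates of the noise is the
basis of disturbance smoothing \cite{dJ88,KA89,K93}, and the weights $M_k$ are studied
in \cite{KH03}. Our update of $r_k$ is a step of fixed-point smoothing
\cite[Ch.~7]{AM79}. In matrix terms it is the bordering formula for $V_k^{-1}$, a
familiar device in kernel recursive least squares \cite{EMM04}. The weights of the
innovations are the rows of a triangular factor of $V_t^{-1}$. This factor appears in
\cite[Proposition 1]{ZJMZC23}, and its structure is used in \cite{AC20} to compute
traces for splines. Forward-only filters for other quadratic statistics of the
smoother were given in \cite{EK99}. The filter itself is due to \cite{BP18}. Our
contribution is the reading of its variables as inner products, and the resulting
proof.

Section \ref{Sec2} specifies the model and states the result. Section \ref{Sec3}
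deals with the steady state, and Section \ref{Sec4} works out a small example. The
proofs are in the Appendix, after the Conclusions.

\section{The GCV filter}\label{Sec2}

\subsection{State space model}

Writing $x\sim(a,b)$ when $x$ has mean $a$ and covariance $b$, we consider, for
$k=1,2,\ldots$,
\begin{subequations}\label{model}
\begin{gather}
x_{k+1}=A_kx_k+\omega_k,\qquad y_k=C_kx_k+e_k,\\
x_1\sim(\mu,P_0),\qquad \omega_k\sim(0,Q_k),\qquad e_k\sim(0,\gamma).
\end{gather}
\end{subequations}
Here $x_k\in\R^n$, $\gamma>0$, and $x_1,\omega_1,e_1,\omega_2,e_2,\ldots$ are mutually
uncorrelated. The distributions are otherwise arbitrary, and $A_k$, $Q_k$, $P_0$ may
be singular. As in \cite{BP18}, the output is scalar; the vector case is covered at
the end of Section \ref{App1}.

The \emph{optimal linear estimate} of a random vector from $Y_k$ is its componentwise
orthogonal projection, in the mean square sense, onto the affine functions of $Y_k$.
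Since $\Var(Y_k)\succeq\gamma I_k$, two such functions that agree almost surely have
the same coefficients. Hence $H_k$ is well defined, and an identity between estimates
holds for every data sequence, whether or not it was generated by \eqref{model}.

\subsection{The filter equations}

We abbreviate the innovation, its variance, the Kalman gain and the closed-loop
matrix by
\[
\nu_k=y_k-C_k\hat x_k,\qquad F_k=C_kP_kC_k^T+\gamma,\qquad
K_k=A_kP_kC_k^TF_k^{-1},\qquad L_k=A_k-K_kC_k.
\]

\noindent\textbf{GCV filter}

\smallskip\noindent\emph{Initialization}
\begin{equation}\label{init}
\hat x_1=\mu,\qquad P_1=P_0,\qquad \Sigma_1=0,\qquad \hat\zeta_1=0,\qquad
S_0=\delta_0=0.
\end{equation}
\emph{Update} ($k=1,2,\ldots$)
\begin{subequations}\label{filter}
\begin{align}
\hat x_{k+1}&=L_k\hat x_k+K_ky_k \label{xrec}\\
P_{k+1}&=L_kP_kL_k^T+\gamma K_kK_k^T+Q_k \label{Prec}\\
\Sigma_{k+1}&=L_k\Sigma_kL_k^T+K_kK_k^T \label{Sigrec}\\
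\hat\zeta_{k+1}&=L_k\hat\zeta_k+G_k\nu_k,\qquad
   G_k=(L_k\Sigma_kC_k^T-K_k)F_k^{-1} \label{zrec}\\
S_k&=S_{k-1}+2\gamma^2C_k\hat\zeta_k\frac{\nu_k}{F_k}
   +\gamma^2(C_k\Sigma_kC_k^T+1)\frac{\nu_k^2}{F_k^2} \label{Srec}\\
\delta_k&=\delta_{k-1}+1-\gamma\,\frac{C_k\Sigma_kC_k^T+1}{F_k}. \label{drec}
\end{align}
\end{subequations}

\begin{theorem}[Bottegal and Pillonetto]\label{main}
For every model \eqref{model}, every data sequence and every $t\ge1$, the recursions
\eqref{init}--\eqref{filter} return the quantities $S_t$ and $\delta_t$ defined in
\eqref{def}, and $\delta_t<t$. Thus $\GCV_t$ is updated with a number of operations
and an amount of memory independent of $t$.
\end{theorem}

Equations \eqref{xrec} and \eqref{Prec} are the usual Kalman predictor, and the step
$k=1$ gives the values $S_1$ and $\delta_1$ from which \cite{BP18} starts. Expanding
$L_k$ puts the second gain in the form used there,
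\[
G_k=\frac{A_k\Sigma_kC_k^T-K_k(C_k\Sigma_kC_k^T+1)}{C_kP_kC_k^T+\gamma}.
\]
The arXiv version of \cite{BP18} has $A_k\Sigma_kA_k^T$ as the first term of the
numerator. This is a misprint, since $G_k$ must be a column vector.

\section{Asymptotic behavior and the smoothing ratio}\label{Sec3}

\subsection{Convergence and stability}

The pair $(\hat x_k,\hat\zeta_k)$ is the state of a linear system with input $y_k$
and transition matrix
\[
T_k=\begin{pmatrix}L_k&0\\-G_kC_k&L_k\end{pmatrix}.
\]
Stability of the GCV filter means stability of this system. The next statement is also
from \cite{BP18}. As in that paper, the part concerning the Kalman filter alone is
quoted from the classical theory, and Section \ref{App2} proves the rest.

\begin{proposition}\label{steady}
Let $A_k=A$, $C_k=C$ and $Q_k=Q$, with $(A,Q^{1/2})$ stabilizable and $(A,C)$
detectable. For every $P_0\succeq0$, the matrices $P_k$ and $\Sigma_k$ converge to the
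unique positive semidefinite solutions of
\begin{align}
\bar P&=A\bar PA^T+Q-A\bar PC^T(C\bar PC^T+\gamma)^{-1}C\bar PA^T,\label{ARE}\\
\bar\Sigma&=\bar L\bar\Sigma\bar L^T+\bar K\bar K^T,\label{Lyap}
\end{align}
where $\bar K=A\bar PC^T(C\bar PC^T+\gamma)^{-1}$ and $\bar L=A-\bar KC$. Both $\bar L$
and $\lim_kT_k$ have spectral radius less than one, so the limiting filter is
asymptotically stable.
\end{proposition}

There is a time-varying counterpart. If the model matrices are bounded and the model
is uniformly stabilizable and detectable in the sense of \cite{AM81}, the GCV filter
is uniformly exponentially stable. This too is shown in Section \ref{App2}.

\subsection{The smoothing ratio}

Under the assumptions of Proposition \ref{steady}, the increments
$\delta_k-\delta_{k-1}$ in \eqref{drec} converge. Their averages have the same limit,
which gives the formula of \cite{BP18} for the asymptotic smoothing ratio:
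\[
\lim_{k\to\infty}\frac{\delta_k}{k}
=1-\gamma\,\frac{C\bar\Sigma C^T+1}{C\bar PC^T+\gamma}.
\]

\section{An example}\label{Sec4}

Take a constant observed in noise: $n=1$, $A_k=C_k=P_0=1$ and $Q_k=\mu=0$. With
$s_k=y_1+\cdots+y_k$, one has $P_{k+1}=\gamma/(k+\gamma)$, while $\hat x_{k+1}$ and
all entries of $\hat Y_k$ equal $s_k/(k+\gamma)$. Each of the $k$ outputs has weight
$1/(k+\gamma)$, and the residuals add up to $\gamma s_k/(k+\gamma)$. The sum of the
squared weights, and the weighted sum of the residuals divided by $-\gamma$, are
\[
\Sigma_{k+1}=\frac{k}{(k+\gamma)^2},\qquad
\hat\zeta_{k+1}=-\frac{s_k}{(k+\gamma)^2}.
\]
They agree with $\partial P_{k+1}/\partial\gamma$ and
$\partial\hat x_{k+1}/\partial\gamma$, which is how these variables arise in
\cite{BP18}.

For $\gamma=1$ and $Y_2=(2,4)^T$, the first step of the filter gives $S_1=1$,
$\delta_1=\frac12$, $\Sigma_2=\frac14$ and $\hat\zeta_2=-\frac12$. Then $\nu_2=3$ and
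$F_2=\frac32$, so $S_2=1-2+5=4$ and $\delta_2=\frac12+1-\frac56=\frac23$. Direct
computation confirms this, since every entry of $H_2$ is $\frac13$ and the residuals
are $0$ and $2$.

\section{Conclusions}

The GCV filter follows from the one-step update of the residual vector. This update
also explains why the cost is constant. The residuals and the predictor weights grow
in length, but the score needs only their inner products, and these satisfy a closed
set of recursions.

\section{Appendix}

\subsection{Derivation of the GCV filter}\label{App1}

The only property of the Kalman predictor that we use is that $\nu_k\sim(0,F_k)$ and
that $\nu_k$ is uncorrelated with $Y_{k-1}$.\footnote{For completeness, here is the
standard argument. The error $\tilde x_k=x_k-\hat x_k$ is uncorrelated with $\omega_k$
and $e_k$, and one has $\nu_k=C_k\tilde x_k+e_k$ and
$\tilde x_{k+1}=L_k\tilde x_k+\omega_k-K_ke_k$. Suppose that $\tilde x_k\sim(0,P_k)$
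is uncorrelated with $Y_{k-1}$, as is true for $k=1$. Then $\nu_k\sim(0,F_k)$ and
$\tilde x_{k+1}\sim(0,P_{k+1})$ are uncorrelated with $Y_{k-1}$. Also
$\Cov(\tilde x_{k+1},\nu_k)=A_kP_kC_k^T-K_kF_k=0$, so $\tilde x_{k+1}$ is uncorrelated
with $Y_k$, which completes the induction.}

\medskip\noindent\textbf{Proof of Theorem \ref{main}:}
By \eqref{xrec}, up to additive constants $\hat x_k$ equals $M_kY_{k-1}$ and $\nu_k$
equals $w_k^TY_k$, where $M_1$ has no columns and
\begin{equation}\label{weights}
M_{k+1}=\begin{pmatrix}L_kM_k&K_k\end{pmatrix},\qquad
w_k=\begin{pmatrix}-M_k^TC_k^T\\1\end{pmatrix}.
\end{equation}

Since $E_k=Y_k-Z_k$, the residual vector $r_k=Y_k-\hat Y_k$ (with $r_0$ empty) is the
optimal linear estimate of $E_k$ from $Y_k$. It is therefore the sum of the estimate
from $Y_{k-1}$ and of the projection onto $\nu_k$. The former is $r_{k-1}$ followed by
a zero, because $e_k$ has zero mean and is uncorrelated with $Y_{k-1}$. For the latter,
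$\Cov(E_k,Y_k)=\gamma I_k$ gives $\Cov(E_k,\nu_k)=\gamma w_k$. Hence
\begin{equation}\label{key}
\boxed{\;r_k=\begin{pmatrix}r_{k-1}\\0\end{pmatrix}+\gamma\,w_kF_k^{-1}\nu_k.\;}
\end{equation}

Let $S_k$ and $\delta_k$ be as in \eqref{def}, and put
\begin{equation}\label{inner}
\Sigma_k:=M_kM_k^T,\qquad \hat\zeta_k:=-\gamma^{-1}M_kr_{k-1},
\end{equation}
so that $w_k^Tw_k=C_k\Sigma_kC_k^T+1$. The values $\Sigma_1$, $\hat\zeta_1$, $S_0$,
$\delta_0$ are empty sums, in agreement with \eqref{init}. The four recursions are
obtained as follows.
\begin{itemize}
\item Multiplying $M_{k+1}$ by its transpose gives \eqref{Sigrec}.
\item Multiplying \eqref{key} by $-\gamma^{-1}M_{k+1}$ gives \eqref{zrec}, since
$-M_{k+1}w_k=L_k\Sigma_kC_k^T-K_k$.
\item Taking squared norms in \eqref{key} gives \eqref{Srec}, since
$w_k^T\binom{r_{k-1}}{0}=-C_kM_kr_{k-1}=\gamma C_k\hat\zeta_k$.
\item Equating the coefficients of $Y_k$ in \eqref{key} gives
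\[
I_k-H_k=\begin{pmatrix}I_{k-1}-H_{k-1}&0\\0&0\end{pmatrix}+\gamma\,w_kF_k^{-1}w_k^T,
\]
whose trace is \eqref{drec}. As $w_k\ne0$, it also shows that $k-\delta_k$ increases
strictly from $0$.
\end{itemize}
Finally, \eqref{filter} involves only matrices of size at most $n\times n$, so the cost
of a step does not depend on $k$. \hfill$\blacksquare$

\medskip
The same proof applies when $y_k\in\R^p$ and $e_k\sim(0,\gamma I_p)$. In that case
$F_k=C_kP_kC_k^T+\gamma I_p$, and the last block of $w_k$ is $I_p$. Equations
\eqref{xrec}--\eqref{zrec}, \eqref{key} and \eqref{inner} are unchanged. With
$N_k=w_k^Tw_k=C_k\Sigma_kC_k^T+I_p$ and $a_k=F_k^{-1}\nu_k$, the last two items give
\[
S_k=S_{k-1}+\gamma^2\bigl(2a_k^TC_k\hat\zeta_k+a_k^TN_ka_k\bigr),\qquad
\delta_k=\delta_{k-1}+p-\gamma\Tr(F_k^{-1}N_k),
\]
and the score is $kp\,S_k/(kp-\delta_k)^2$.

\subsection{Proof of Proposition \ref{steady}}\label{App2}

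We use the convergence theorem for the Kalman filter \cite[Section 4.4]{AM79}: under
the stated assumptions, for every $P_0\succeq0$ the sequence $P_k$ tends to the unique
positive semidefinite solution $\bar P$ of \eqref{ARE}, and $\bar L$ has spectral
radius less than one. In particular, $K_k\to\bar K$ and $L_k\to\bar L$.

The linear map $X\mapsto\bar LX\bar L^T$ also has spectral radius less than one, so it
is a strict contraction for some norm $|\cdot|$ on $\R^{n\times n}$. Hence \eqref{Lyap}
has the unique solution
$\bar\Sigma=\sum_{j\ge0}\bar L^j\bar K\bar K^T(\bar L^j)^T\succeq0$. By
\eqref{Sigrec} and \eqref{Lyap},
\[
\Sigma_{k+1}-\bar\Sigma=L_k(\Sigma_k-\bar\Sigma)L_k^T+o(1).
\]
As $L_k\to\bar L$, there is $q<1$ such that
$|\Sigma_{k+1}-\bar\Sigma|\le q\,|\Sigma_k-\bar\Sigma|+o(1)$ for all large $k$, and
therefore $\Sigma_k\to\bar\Sigma$. It follows that $T_k$ converges. Its limit is block
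triangular with both diagonal blocks equal to $\bar L$, and so has the same spectral
radius as $\bar L$. \hfill$\blacksquare$

\medskip
In the time-varying case we use the corresponding result of \cite[Section 5]{AM81}. For
a bounded, uniformly stabilizable and detectable model, $P_k$ is bounded, and there are
$c>0$ and $0<\lambda<1$ such that $\|L_{k+j-1}\cdots L_k\|\le c\lambda^j$ for all $k$
and $j$. From \eqref{Prec} and \eqref{Sigrec},
\[
P_{k+1}-\gamma\Sigma_{k+1}=L_k(P_k-\gamma\Sigma_k)L_k^T+Q_k,
\]
so $0\preceq\gamma\Sigma_k\preceq P_k$ by induction. Since $F_k\ge\gamma$, the gain
$G_k$ is bounded. In a product of $j$ consecutive matrices $T_k$, the diagonal blocks
are $O(\lambda^j)$ and the lower left block is a sum of $j$ terms of order
$\lambda^{j-1}$, uniformly in the starting time. This is uniform exponential stability.

\end{document}
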